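# Optimal computational cost for determining an approximate global minimum of a random cost function

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the least number of evaluations with which any search algorithm can find an approximate global minimum of a random $K$-th order cost function of $N$ binary variables. For every fixed $K\ge3$, this number is asymptotically equal to the number of coefficients, with leading constant one, in the limit of high accuracy. An algorithm that saves any fixed fraction of the evaluations needed to identify the whole function misses the minimum by a fixed relative error, except with exponentially small probability. This holds for every adaptive algorithm, even with unlimited computation and arbitrary linear measurements of the coefficients. When $K$ is proportional to $N$, the least cost is $\lambda^{N+o(N)}$, and $\lambda$ is obtained in closed form for every target accuracy. These findings show that, from the third order onward, nearly optimizing a random cost function takes as many evaluations as learning it.

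## 1 Introduction

Evolution improves organisms using only the fitness of the individuals it produces. Genetic algorithms imitate this process, in the expectation that finding a good state is cheaper than learning the whole landscape. On structured benchmark functions, crossover provably accelerates such a search [1].

Isomura [2] examined this expectation for polynomials of binary variables with independent Gaussian coefficients. Using independence approximations and simulations, that work estimated that selection and crossover reduce the cost of finding an approximate global minimum from $2^N$ to $\lambda^N$ iterations, with $\lambda<2$. This raises the question of how small the cost can be made by *any* use of the evaluated values.

At a fixed order $K$, these cost functions are asymptotically Ising $K$-spin glasses. For $K=2$, Montanari's algorithm [3], together with the recent proofs of full replica symmetry breaking [4, 5], approaches the optimum using a bounded number of matrix–vector products. These amount to $O(N)$ linear measurements of about $N^2/2$ coefficients. At higher orders, message passing attains a threshold given by a variational formula [6]. Overlap gaps have been used to prove the failure of Lipschitz algorithms, low-degree polynomials, shallow circuits and Langevin dynamics [7–9]. Those results restrict how the output may depend on the input. Query lower bounds without such restrictions are known for eigenvector problems [10], where far fewer measurements than matrix entries suffice.

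This work determines the optimal cost over all algorithms, in two regimes. For fixed $K\ge3$, no algorithm saves even one percent over complete interpolation once the required accuracy is high enough (Theorem 3). For $K$ proportional to $N$, the optimal base $\lambda$ is found at every accuracy (Theorem 4). The main new tool is a central limit theorem that holds inside an arbitrary exponentially large set of states (Theorem 1).

## 2 Methods

### 2.1 System and cost function

Let $X\equiv\{-1,1\}^N$. As in [2, Section 4], the $K$-th order cost function is

$$
F(x)=\sum_{1\le|S|\le K}a_S\prod_{i\in S}x_i,\qquad a_S\sim\mathcal N[0,1/D],\qquad D\equiv\sum_{k=1}^K\binom Nk,
$$

where $S\subseteq\{1,\dots,N\}$ and the coefficients are independent. A point of $\bar X\equiv[-1,1]^N$ is called a mixture, since it is the mean of a population of states. The overlap of two vectors is $R(x,y)\equiv x\cdot y/N$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor, or the size of a set. Logarithms are natural, and $N$ is always sufficiently large. We use Gaussian concentration and the inequalities of Slepian, Sudakov, Dudley and Hanson–Wright in their standard forms [11].

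### 2.2 Approximate global minimum and computational cost

A state $x$ is an *$\varepsilon$-approximate global minimum* if $F(x)\le(1-\varepsilon)\min_XF$. An algorithm evaluates $F$ at a sequence of states and then returns a state. Each choice may be any measurable function of the earlier answers and an independent random seed. The *computational cost* $M(\varepsilon)$ is the least number of evaluations with which some algorithm returns an $\varepsilon$-approximate global minimum with probability at least $1/2$. The monomials are linearly independent, so $D$ suitable evaluations determine $F$. Hence $M(\varepsilon)\le D$.

Our lower bounds allow each evaluation to be replaced by an arbitrary *linear measurement* of the coefficients. To prove them, we fix the seed and represent the coefficients by a standard Gaussian vector $g$. By Gram–Schmidt, the answers may be taken to be $\langle g,u_1\rangle,\langle g,u_2\rangle,\dots$ with orthonormal $u_t$.

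Let $\mathcal F_t$ be generated by the first $t$ answers, and let $\Pi_t$ project onto the orthogonal complement of $u_1,\dots,u_t$. Two facts are used repeatedly. Given $\mathcal F_t$, the vector $\Pi_tg$ is standard Gaussian in the range of $\Pi_t$. Moreover, $\Pi_{t+1}$ is $\mathcal F_t$-measurable, because a question is chosen before it is answered.

### 2.3 Known properties at a fixed order

Fix $K\ge3$. Let $\mathcal S$ be the space of symmetric tensors in $(\mathbb R^N)^{\otimes K}$, so that $\dim\mathcal S\sim N^K/K!\sim D$. For a standard Gaussian $g\in\mathcal S$, define

$$
\phi(m)\equiv N^{-(K-1)/2}m^{\otimes K},\qquad H(m)\equiv\langle g,\phi(m)\rangle .
$$

Then $\langle\phi(m),\phi(m')\rangle=NR(m,m')^K$.

Identify the orthonormal coordinates of $g$ that have $K$ distinct indices with $-\sqrt D\,a_S$, $|S|=K$. For each state, $H(x)+\sqrt NF(x)$ then has variance $O(1)$. Its maximal absolute value therefore exceeds a fixed positive multiple of $N$ only with probability $e^{-\Omega(N^2)}$. The lower-order coefficients are independent of $g$ and can be included in the seed. Thus it suffices to study the maximization of $H$ from linear measurements of $g$.

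We use the following known results.

**(P1) Regularity.** There is $L=L(K)\ge1$ such that, on the ball $|m|\le2\sqrt N$, the map $\phi$ is $L$-Lipschitz. The Lipschitz constant of $H/\sqrt N$ on this ball has mean at most $L$, and is at most $L$ with probability at least $1-e^{-N}$. This is the usual net bound for a Gaussian tensor.

**(P2) Upper deviations** [12, Theorems 1.2 and 1.3]. The ratio $\max_XH/N$ converges to a constant $e_*$. For $r>0$, the limit

$$
J(r)\equiv-\lim_{N\to\infty}\frac1N\log\mathrm P\big[\max_XH\ge N(e_*+r)\big]
$$

exists, and $J(r)/r^2\to\infty$ as $r\downarrow0$.

**(P3) Value of a mixture** [13, Theorem 8]. There is a deterministic continuous function $\tau$ on $\bar X$, recalled in Supplementary Methods S1, that is invariant under permutations and sign changes of coordinates and has the following property. Put

$$
G(m)\equiv H(m)/N+\tau(m).
$$

For every $\omega>0$ there are $n\in\mathbb N$ and $\zeta>0$ such that, with probability at least $1-e^{-N}$,

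$$
\Big|G(m)-\max\frac1{nN}\sum_{a=1}^nH(x^a)\Big|<\omega\qquad\text{for all }m\in\bar X .
$$

The maximum is over states $x^1,\dots,x^n$ for which all $R(x^a,m)$, and all $R(x^a,x^b)$ with $a\ne b$, are within $\zeta$ of $R(m,m)$. In particular, $\max G\le e_*+o(1)$ in probability.

**(P4) Pinning** [14, 15]. For any random state $x$ and any $\sigma$-field $\mathcal H$, there is a deterministic set $I$ of at most $\sqrt N$ coordinates such that

$$
\mathrm E\sum_{i,j}\mathrm{Cov}(x_i,x_j\mid\mathcal H,x_I)^2=O(N^{3/2}).
$$

## 3 Theory on the computational cost at a fixed order

Informally, a mixture is *favorable* if $G(m)$ is close to $e_*$, and it is *known* at time $t$ if $\Pi_t\phi(m)$ is small. We first show that, while a fixed fraction of $\mathcal S$ remains unmeasured, the known favorable mixtures are represented by a short list. We then show that a near-optimal state correlated with any vector available at time $t$ must be correlated with that list. The list for time $t$ is already available at time $t-1$. The argument therefore runs backward to time zero, when the list is empty.

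### 3.1 Distribution of states in an exponentially large set

Let $\delta>0$. Suppose that, for infinitely many $N$, a finite set $\mathcal C\subset\bar X$ has at least $e^{\delta N}$ points. We construct a distribution on $\mathcal C$ whose moment tensors are approximately Gaussian, passing to subsequences when needed. The first step is related to Eldan's Gaussian tilts [16], and the last to the contraction estimates behind the fourth moment theorem [17].

**A sub-Gaussian distribution.** Choose $y\in\mathbb R^N$ to maximize

$$
Z(y)\equiv\sum_{m\in\mathcal C}e^{-\delta|m-y|^2/2}.
$$

Put $\nu_0(m)\equiv e^{-\delta|m-y|^2/2}/Z(y)$ and $v\equiv m-y$. Since $Z(y)\ge Z(0)\ge e^{\delta N/2}$, every weight of $\nu_0$ is at most $e^{-\delta N/2}$. The inequality $Z(y+w/\delta)\le Z(y)$ reads

$$
\mathrm E_{\nu_0}e^{w\cdot v}\le e^{|w|^2/(2\delta)}\qquad(w\in\mathbb R^N).\tag{1}
$$

In particular, $y$ is the mean of $\nu_0$, and $|v|\le2\sqrt N$.

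Fix $B\ge1$ and consider any probability distribution $\nu\le B\nu_0$. Let $v,v',v_1,\dots,v_n$ be independent under $\nu$, and put $\rho\equiv v\cdot v'/\sqrt N$. By (1), $\mathrm Ee^{s\rho}\le Be^{2s^2/\delta}$ for real $s$. Hence $R(v,v')\to0$ in probability, uniformly in $\nu$. Jensen's inequality and (1) now give

$$
(\mathrm Ee^{s\rho})^n\le\mathrm Ee^{s\,v\cdot(v_1+\dots+v_n)/\sqrt N}\le B\,\mathrm Ee^{s^2|v_1+\dots+v_n|^2/(2\delta N)}\le Be^{2ns^2/\delta}+o(1).
$$

Letting $N\to\infty$ and then $n\to\infty$ removes the dependence on $B$:

$$
\limsup_{N\to\infty}\ \max_{\nu\le B\nu_0}\mathrm Ee^{s\rho}\le e^{2s^2/\delta}.\tag{2}
$$

**Concentration of polynomials.** Write $\tilde v\equiv N^{-1/4}v$, and define

$$
\Psi(\nu)\equiv\mathrm Ee^\rho=\sum_{k\ge0}\frac{|\mathrm E_\nu\tilde v^{\otimes k}|^2}{k!},\qquad\Psi_N(B)\equiv\max_{\nu\le B\nu_0}\Psi(\nu).
$$

Along a subsequence, $\Psi_N(B)$ converges for every integer $B$. The limits increase with $B$ and are bounded by (2). We can therefore let $B_N\to\infty$ so slowly that $\Psi_N(B_N^2)-\Psi_N(B_N)\to0$, and that (2) holds with $B=B_N$ for every rational $s$. From now on, $\nu$ attains $\Psi_N(B_N)$. Every moment of $\rho$ is then bounded.

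Suppose an event $A$ and its complement both have $\nu$-probability at least $1/B_N$. Both conditional distributions are at most $B_N^2\nu_0$. Since $\Psi$ is a squared Hilbert norm,

$$
\nu(A)\sum_k\frac{|\mathrm E[\tilde v^{\otimes k}\mid A]-\mathrm E\tilde v^{\otimes k}|^2}{k!}\le\Psi_N(B_N^2)-\Psi_N(B_N)\to0.\tag{3}
$$

For a unit tensor $T$ of order $k$, let $Y\equiv\langle T,\tilde v^{\otimes k}\rangle$. Then $\mathrm EY^4\le|\mathrm E\tilde v^{\otimes4k}|=(\mathrm E\rho^{4k})^{1/2}=O(1)$. Take $A=\{Y>\mathrm EY\}$. The quantity $\mathrm E|Y-\mathrm EY|=2\mathrm E[1_A(Y-\mathrm EY)]$ tends to zero. This follows from (3), or from Cauchy–Schwarz if $A$ or its complement has probability below $1/B_N$. With the fourth moment bound, we obtain

$$
\sup_{|T|=1}\mathrm{Var}\,\langle T,\tilde v^{\otimes k}\rangle\to0\qquad\text{for every }k.\tag{4}
$$

**Vanishing of higher cumulants.** Let $C_k$ be the $k$-th cumulant tensor of $\tilde v$. Thus $\mathrm E\tilde v^{\otimes k}=\sum_\pi C_\pi$, where $\pi$ ranges over partitions of $\{1,\dots,k\}$ and $C_\pi$ is the tensor product of the cumulants of its blocks. By induction, $|C_k|=O(1)$. For $k\ge2$, let $\|C_k\|$ be the largest operator norm of a matrix obtained by splitting the indices of $C_k$ into two nonempty groups.

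Split $\{1,\dots,k\}$ into two groups, and view $C_\pi$ as a matrix accordingly. This matrix is a Kronecker product over the blocks of $\pi$. If a block of size $j$ meets both groups, its operator norm is therefore $O(\|C_j\|)$. We apply this observation twice.

First, for unit tensors $T,T'$ of orders $i$ and $k-i$,

$$
\mathrm{Cov}\big(\langle T,\tilde v^{\otimes i}\rangle,\langle T',\tilde v^{\otimes(k-i)}\rangle\big)=\sum_\pi\langle C_\pi,T\otimes T'\rangle ,
$$

where the sum is over partitions with a block meeting both groups. The left side tends to zero by (4). The one-block partition contributes $\langle C_k,T\otimes T'\rangle$, and every other term involves only smaller blocks. Induction on $k$ yields $\|C_k\|\to0$ for all $k\ge2$.

Second, let $\pi\ne\pi'$. After exchanging them if necessary, some block of $\pi$ meets both a block $I$ of $\pi'$ and its complement. For the split into $I$ and its complement, $C_\pi$ has operator norm $o(1)$, while $C_{\pi'}$ has rank at most one and bounded norm. Hence $\langle C_\pi,C_{\pi'}\rangle\to0$.

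Pass to a subsequence on which $|C_k|^2\to b_k\ge0$ for every $k$. We have shown that

$$
\mathrm E\rho^k=|\mathrm E\tilde v^{\otimes k}|^2\to\sum_\pi\prod_{I\in\pi}b_{|I|}.
$$

All these moments are nonnegative. Fatou's lemma, the exponential formula and (2) give

$$
\sum_{k\ge1}\frac{b_ks^k}{k!}\le\frac{2s^2}{\delta}\qquad\text{for all rational }s>0 .
$$

Letting $s\to0$ and $s\to\infty$ forces $b_k=0$ for $k\ne2$. Only pairings remain in the moment expansion, which gives the following theorem.

**Theorem 1: Gaussian moments in an exponentially large set.** *Let $\mathcal C\subset\bar X$ be finite, with $|\mathcal C|\ge e^{\delta N}$ for infinitely many $N$. Along a subsequence, there are a convex combination $y$ of $\mathcal C$ with weights at most $e^{-\delta N/2}$, and a distribution $\nu$ on $\mathcal C$, with the following property. If $m\sim\nu$, $v=m-y$, and $v'$ is an independent copy of $v$, then every moment of $v\cdot v'/\sqrt N$ is bounded, and*

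$$
|\mathrm Ev^{\otimes k}-\mathrm Ez^{\otimes k}|=o(N^{k/4})\qquad\text{for every }k\ge1,
$$

*where $z$ is centered Gaussian with the covariance of $v$.*

### 3.2 Number of known favorable mixtures

Two auxiliary estimates are derived in Supplementary Methods S1 and S2. The first is an overlap gap. There are $c_0,q_*\in(0,1)$, depending only on $K$, such that on the event in (P1),

$$
G(m)\le e_*-c_0R(m,m)\qquad\text{whenever }R(m,m)\le q_*.\tag{5}
$$

For the second, fix $\alpha\in(0,1)$, and put $\ell\equiv\lceil\alpha N/(2K)\rceil$ and $b\equiv\alpha q_*/(200K)$. For an orthogonal projection $P$ of rank $\ell$ in $\mathbb R^N$, let

$$
A_P\equiv\{m\in\bar X:\ R(m,m)\ge q_*,\ |Pm|\le4\sqrt{bN}\}.
$$

There is $c_1=c_1(K,\alpha)>0$ such that, for every deterministic $P$,

$$
\mathrm E\max_{A_P}G\le e_*-c_1.\tag{6}
$$

Suprema over empty sets are $-\infty$. In the rest of Section 3, $\theta>0$ is a sufficiently small constant depending only on $K$ and $\alpha$.

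We make (6) uniform in $P$ by averaging over nearly orthogonal points, an idea due to Subag [18]. Define

$$
Y_P\equiv\sup_{y,\nu}\int\Big(\frac{H(m-y)}N+\tau(m)\Big)\,d\nu(m).
$$

The supremum is over $|y|\le2\theta\sqrt N$ and finitely supported distributions $\nu$ on $A_P$ that satisfy $|\int\phi(m-y)\,d\nu|\le N^{-1/8}$.

By (P1) and (6), $\mathrm EY_P\le e_*-c_1+2L\theta\le e_*-3c_1/4$. As a function of $g$, the variable $Y_P$ is $N^{-9/8}$-Lipschitz. It therefore exceeds $e_*-c_1/2$ with probability $e^{-\Omega(N^{9/4})}$. The projections of rank $\ell$ have a $\sqrt b$-net $\mathcal P$ in operator norm of size $e^{O(N^2)}$. Thus, with probability at least $1-2e^{-N}$, the event in (P1) holds and

$$
Y_P\le e_*-c_1/2\qquad\text{for all }P\in\mathcal P.\tag{7}
$$

Fix such a $g$. Let $\Pi$ be the projection onto any subspace of $\mathcal S$ of dimension at least $\alpha\dim\mathcal S$. Consider a finite set $\mathcal C\subset\bar X$ whose members satisfy

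$$
R(m,m)\ge q_*,\quad|\Pi\phi(m)|\le\theta\sqrt N,\quad G(m)\ge e_*-3\sqrt\theta,\quad R(m,m')<\theta^2\ \ (m\ne m').\tag{8}
$$

Suppose that such $g$, $\Pi$ and $\mathcal C$ exist with $|\mathcal C|>e^{\delta N}$ for infinitely many $N$. Take $y,\nu,v,z$ from Theorem 1, and let $\Sigma$ be the covariance of $v$.

The last condition in (8) gives $R(y,y)\le\theta^2+e^{-\delta N/2}$, so $|y|\le2\theta\sqrt N$. By (P1), $|\Pi v^{\otimes K}|\le3L\theta N^{K/2}$. As a tensor of order $2K$, the projection $\Pi$ has norm at most $N^{K/2}$. Theorem 1 with $k=2K$ therefore yields

$$
K!\,\mathrm{tr}(\Pi\Sigma^{\otimes K})\le\mathrm E|\Pi z^{\otimes K}|^2\le(9L^2\theta^2+o(1))N^K.\tag{9}
$$

The first inequality retains only the $K$-th Wiener chaos of $z^{\otimes K}$.

Let $P$ project onto the $\ell$ lowest eigenvectors of $\Sigma$. If the $\ell$-th smallest eigenvalue exceeded $b$, we would have $\Sigma^{\otimes K}\succeq b^K(I-P)^{\otimes K}$. On $\mathcal S$, the operator $(I-P)^{\otimes K}$ is a projection of rank

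$$
\binom{N-\ell+K-1}K\ge(1-\alpha/2-o(1))\dim\mathcal S .
$$

The left side of (9) would then be at least $(\alpha b^K/2-o(1))N^K$, which is impossible for small $\theta$. Hence $\mathrm E|Pv|^2\le b\ell+|\mathrm Ev|^2\le bN$.

Let $\nu'$ be $\nu$ conditioned on $|Pv|^2\le2bN$, an event of probability at least $1/2$. Choose $P'\in\mathcal P$ within $\sqrt b$ of $P$. On the support of $\nu'$,

$$
|P'm|\le\sqrt{2bN}+2\theta\sqrt N+\sqrt{bN}\le4\sqrt{bN}.
$$

Furthermore, because $K\ge3$,

$$
\Big|\int\phi(m-y)\,d\nu'\Big|^2\le4N\,\mathrm E|R(v,v')|^K=O(N^{1-K/2})=O(N^{-1/2}).
$$

Thus $(y,\nu')$ is admissible for $Y_{P'}$, and $Y_{P'}\ge e_*-3\sqrt\theta-2L\theta$. This contradicts (7) for small $\theta$, and we obtain the following theorem.

**Theorem 2: number of known favorable mixtures.** *Fix $K\ge3$, $\alpha\in(0,1)$ and a sufficiently small $\theta>0$. For every $\delta>0$ and all large $N$, the following holds with probability at least $1-2e^{-N}$. Simultaneously for all projections $\Pi$ in $\mathcal S$ of rank at least $\alpha\dim\mathcal S$, every set satisfying (8) has at most $e^{\delta N}$ members.*

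### 3.3 Computational cost of an arbitrary algorithm

Consider an algorithm that makes $M\le(1-\alpha)\dim\mathcal S$ measurements.

**The lists.** For $1\le t\le M$, define the estimate

$$
G_t(m)\equiv\langle g-\Pi_{t-1}g,\phi(m)\rangle/N+\tau(m)
$$

and the relatively open set

$$
T_t\equiv\{m\in\bar X:\ R(m,m)>q_*,\ |\Pi_t\phi(m)|<\theta\sqrt N,\ G_t(m)>e_*-2\sqrt\theta\}.
$$

Go through the rational points of $T_t$ in a fixed order. Keep a point if its overlap with every previously kept point is below $\theta^2$. Since $\theta^2<q_*$, the kept points are uniformly separated and form a finite list $\mathcal C_t$. This list is $\mathcal F_{t-1}$-measurable. By density, every point of $T_t$ has overlap at least $\theta^2$ with a member of $\mathcal C_t$. Put $T_0=\mathcal C_0=\emptyset$.

Except with probability $4e^{-\theta N/8}$,

$$
|G(m)-G_t(m)|\le\sqrt\theta\qquad\text{for all }m\in\bar X\text{ with }|\Pi_t\phi(m)|<\theta\sqrt N.\tag{10}
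$$

To see this, condition on $\mathcal F_{t-1}$ and write

$$
N(G-G_t)(m)=\langle g,u_t\rangle\langle u_t,\phi(m)\rangle+\langle g,\Pi_t\phi(m)\rangle .
$$

The first term is at most $\sqrt\theta N/2$ in absolute value, except with probability $2e^{-\theta N/8}$. In the second term, the vectors $\Pi_t\phi(m)$ have norm below $\theta\sqrt N$ and can be covered by $(3L/r)^N$ balls of radius $r\sqrt N$, for $r\le1$. Dudley's inequality bounds the expected supremum of its absolute value by $O(\theta\sqrt{\log(1/\theta)})N\le\sqrt\theta N/4$. Gaussian concentration then gives (10).

When (10) holds, $\mathcal C_t$ satisfies (8). By Theorem 2, for any fixed $\delta>0$,

$$
\mathrm P\big[|\mathcal C_t|>e^{\delta N}\big]\le6e^{-\theta N/8}.\tag{11}
$$

**One step backward.** We now choose the remaining constants. Put $\omega\equiv\min(\sqrt\theta,c_0\theta^4/4)$ and $s\equiv(\omega/18)^2$. By (P2), we can take $\eta>0$ so small that $\varepsilon_0\equiv\theta^2\eta/8$ satisfies

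$$
\varepsilon_0\le\omega/3,\qquad J(\varepsilon_0)\ge4\eta^2/s.
$$

Finally, put $\delta\equiv\min(\eta^2/(2s),\theta/32)$. Call a state *good* if $H(x)\ge N(e_*-\varepsilon_0)$. Say that $x$ is *linked* to $y$ if $R(x,y)\ge\theta^2/2$.

We claim that, for every $0\le t\le M$ and every $\mathcal F_t$-measurable $y\in\bar X$,

$$
\mathrm P[\text{some good state is linked to }y\text{ but to no member of }\mathcal C_t]\le e^{-2\delta N}.\tag{12}
$$

Suppose that this fails for infinitely many $N$, for some choices of algorithm, $t$ and $y$. Let $\mathrm P'$ be $\mathrm P$ conditioned on the event in (12), and let $x$ be its first witness in a fixed order. Since $\mathrm P'\le e^{2\delta N}\mathrm P$, the events in (P1), (P3) and (10) still have $\mathrm P'$-probability $1-o(1)$.

Enlarge the probability space so that, under $\mathrm P$,

$$
\Pi_tg=\sqrt{1-s}\,\Pi_tw'+\sqrt s\,\Pi_tw,
$$

where $w,w'$ are standard Gaussian tensors, independent of each other and of $\mathcal F_t$. Let $\mathcal H\equiv\sigma(\mathcal F_t,w')$. Apply (P4) under $\mathrm P'$, and put

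$$
\mathcal G\equiv\sigma(\mathcal H,x_I),\qquad\bar m\equiv\mathrm E'[x\mid\mathcal G].
$$

Taking conditional expectations in the definition of the witness gives $R(\bar m,y)\ge\theta^2/2$, and $R(\bar m,y')\le\theta^2/2$ for all $y'\in\mathcal C_t$. Thus, $\mathrm P'$-almost surely,

$$
R(\bar m,\bar m)\ge\theta^4/4\qquad\text{and}\qquad\bar m\notin T_t.\tag{13}
$$

We show that $\bar m$ is nevertheless favorable and known.

*The mixture $\bar m$ is favorable.* Under $\mathrm P'$, draw copies $(w^a,x^a)$ of $(w,x)$ that are conditionally independent given $\mathcal G$. If $\Gamma$ is the conditional covariance of $x$, the conditional variances of $x^1\cdot\bar m$ and $x^1\cdot x^2$ are at most $2N|\Gamma|+|\Gamma|^2$. By (P4),

$$
R(x^1,\bar m)-R(\bar m,\bar m)\to0,\qquad R(x^1,x^2)-R(\bar m,\bar m)\to0\qquad\text{in }L^2(\mathrm P').\tag{14}
$$

A union bound gives $\max_{x'\in X}|\langle\Pi_tw,\phi(x')\rangle|\le3N$, except with $\mathrm P$-probability $e^{-3N}$. With $\mathrm P'$-probability $1-o(1)$, this bound therefore holds for $w$ and for any fixed number of its copies.

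Each $x^a$ is good for the tensor obtained from $g$ by replacing $w$ with $w^a$. Hence

$$
H(x^a)/N\ge e_*-\varepsilon_0-6\sqrt s\ge e_*-2\omega/3 .
$$

Now (14) and (P3), with tolerance $\omega/3$, give $G(\bar m)>e_*-\omega$. Combining this with (5) and (13), we obtain, with $\mathrm P'$-probability $1-o(1)$,

$$
G(\bar m)>e_*-\sqrt\theta,\qquad R(\bar m,\bar m)>q_*.\tag{15}
$$

*The mixture $\bar m$ is known.* This step is a large-deviation form of Chatterjee's link between superconcentration and chaos [19]. Let $\psi\equiv\Pi_t\mathrm E'[\phi(x)\mid\mathcal G]$. We can write $\psi=\psi_{x_I}$, where the vectors $\psi_a$, $a\in\{-1,1\}^I$, are $\mathcal H$-measurable, lie in the range of $\Pi_t$, and have norm at most $\sqrt N$.

Adding $\eta\psi_a$ to $g$ amounts to shifting $w$ by $\eta\psi_a/\sqrt s$. Under $\mathrm P$, the likelihood ratio of this shift has second moment at most $e^{\eta^2N/s}$. By Cauchy–Schwarz and (P2),

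$$
\mathrm P\Big[\max_{x'\in X}\langle g+\eta\psi_a,\phi(x')\rangle\ge N(e_*+\varepsilon_0)\Big]\le e^{\eta^2N/(2s)-NJ(\varepsilon_0)/2+o(N)}\le e^{-3\delta N+o(N)}.
$$

There are at most $2^{\sqrt N}$ values of $a$. With $\mathrm P'$-probability $1-o(1)$, none of these events occurs. Since $x$ is good, we then have

$$
\langle\psi,\phi(x)\rangle\le2\varepsilon_0N/\eta=\theta^2N/4 .
$$

This inner product never exceeds $N$, so

$$
\mathrm E'|\psi|^2=\mathrm E'\langle\psi,\phi(x)\rangle\le(\theta^2/4+o(1))N.
$$

Moreover, (14) gives

$$
\mathrm E'\big|\mathrm E'[\phi(x)\mid\mathcal G]-\phi(\bar m)\big|^2=N\,\mathrm E'\big[R(x^1,x^2)^K-2R(x^1,\bar m)^K+R(\bar m,\bar m)^K\big]=o(N).
$$

By Markov's inequality, $|\Pi_t\phi(\bar m)|<\theta\sqrt N$ with $\mathrm P'$-probability at least $3/4-o(1)$.

For $t\ge1$, this bound, (10) and (15) put $\bar m$ in $T_t$, contradicting (13). For $t=0$, it contradicts (15) directly, because $|\phi(\bar m)|>q_*^{K/2}\sqrt N>\theta\sqrt N$. This proves (12).

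**From the output to time zero.** Let $\mathcal C_{M+1}$ consist of the output state. Let $\mathcal B_t$ be the event that some good state is linked to a member of $\mathcal C_t$. A good output implies $\mathcal B_{M+1}$, whereas $\mathcal B_0$ is empty.

The list $\mathcal C_{t+1}$ is $\mathcal F_t$-measurable, so (12) applies to each of its first $\lfloor e^{\delta N}\rfloor$ members. Together with (11), this gives

$$
\mathrm P[\text{the output is good}]\le\sum_{t=0}^M\mathrm P[\mathcal B_{t+1}\setminus\mathcal B_t]\le(M+1)\big(e^{-\delta N}+6e^{-\theta N/8}\big).
$$

The right side is exponentially small, since $M\le N^K$.

By Section 2.3 and concentration of $\max_XH$, every $\varepsilon$-approximate global minimum of $F$ is good when $\varepsilon$ is small enough, outside an event of exponentially small probability. Finally, $(1-\alpha)D\le(1-\alpha/2)\dim\mathcal S$. Applying the argument with $\alpha/2$ in place of $\alpha$ proves the main result.

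**Theorem 3: optimal computational cost at a fixed order.** *Let $K\ge3$ and $0<\alpha<1$. There is $\varepsilon>0$ such that, for all large $N$, every algorithm making at most $(1-\alpha)D$ evaluations or linear measurements returns an $\varepsilon$-approximate global minimum with probability at most $e^{-\varepsilon N}$. Consequently,*

$$
\lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}\ \frac{M(\varepsilon)}{\binom NK}=1 .
$$

## 4 Theory on the computational cost at an order proportional to the dimension

Let $K=\lfloor\kappa N\rfloor$ with $0<\kappa\le1/2$. Write $-F(x)=\langle g,\varphi(x)\rangle$, where $g\in\mathbb R^D$ is standard Gaussian and $\varphi(x)\equiv D^{-1/2}(\prod_{i\in S}x_i)_S$ is a unit vector.

Supplementary Methods S3 shows that, for any deterministic $U\subseteq X$ with $|U|\ge e^{sN}$ and $s>0$, in probability,

$$
\min_UF\le-\sqrt{2sN}+o(\sqrt N),\qquad\min_XF=-\sqrt{2N\log2}+o(\sqrt N).\tag{16}
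$$

Let $h$ be the binary entropy. Define $f$ on $[0,\log2]$ by

$$
f(h(p))\equiv h(j),\qquad j(1-j)=4p(1-p)\kappa(1-\kappa),\qquad p,j\in[0,1/2].
$$

This function is continuous and strictly increasing. It is also convex (Supplementary Methods S4). Put $s_*\equiv(1-\varepsilon)^2\log2$.

We use the product vectors

$$
\chi(x)\equiv\bigotimes_{i=1}^N\chi_i,\qquad\chi_i\equiv(\sqrt{1-\kappa},\sqrt\kappa\,x_i).
$$

Rescaling and deleting coordinates gives $\varphi(x)=A\chi(x)$, where $A$ has operator norm $(D\kappa^K(1-\kappa)^{N-K})^{-1/2}\le N$. If $x_i=-1$ with probability $p$, the matrix $\mathrm E\chi_i\chi_i^\top$ has trace one and determinant $4p(1-p)\kappa(1-\kappa)$. Its von Neumann entropy is therefore $f(h(p))$.

### 4.1 Lower bound for an arbitrary algorithm

Fix $\theta\in(0,1)$. For a subspace $V\subseteq\mathbb R^D$ with projection $P_V$, let $U_V\equiv\{x:|P_V\varphi(x)|^2\ge\theta\}$. We first show that, uniformly over $V$ with $U_V\ne\emptyset$,

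$$
\log\dim V\ge Nf(N^{-1}\log|U_V|)-o(N).\tag{17}
$$

The proof combines a blowing-up argument, as in [20], with the chain-rule argument of Wyner and Ziv [21].

For $x\in U_V$, there is $w\in A^\top V$ with $|w|\le N$ and $\langle w,\chi(x)\rangle\ge\sqrt\theta$. Let $\Delta_x\equiv\sum_i(I-\chi_i\chi_i^\top)$, where the $i$-th term acts on the $i$-th tensor factor. Its eigenvalues are $0,\dots,N$, and its kernel is spanned by $\chi(x)$. A rescaled Chebyshev polynomial $Q$ of degree $d=O(\sqrt N\log N)$ satisfies $Q(0)=1$ and $|Q|\le N^{-2}$ on $[1,N]$. Hence $Q(\Delta_x)w$ is within $1/N$ of $\langle w,\chi(x)\rangle\chi(x)$.

Let $V^+$ be the span of the images of $A^\top V$ under all operators acting on at most $d$ factors. It contains $Q(\Delta_x)w$, and $\dim V^+\le\binom Nd4^d\dim V=e^{o(N)}\dim V$. For $x$ uniform on $U_V$, the matrix $\varrho\equiv\mathrm E\chi(x)\chi(x)^\top$ thus has all but $o(1)$ of its trace on $V^+$. Its entropy is at most $\log\dim V+o(N)$.

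For the reverse bound, expand the entropy of $\varrho$ by the chain rule over the factors. The first $i-1$ factors can be prepared from $x_1,\dots,x_{i-1}$. By data processing for conditional von Neumann entropy, conditioning on these bits instead cannot increase the $i$-th term. That term is therefore at least $\mathrm Ef(h(p_i))$, where $p_i\equiv\mathrm P[x_i=-1\mid x_1,\dots,x_{i-1}]$. Since $\sum_i\mathrm Eh(p_i)=\log|U_V|$, convexity of $f$ proves (17).

Now consider an algorithm with $M$ measurements, the last of which evaluates its output. Let $V_t$ be the span of the first $t$ measurement vectors. For each $x$, let $t_x$ be the first $t<M$ with $x\in U_{V_{t+1}}$, and put $t_x=M$ if there is none. This is a stopping time.

The conditional mean of $-F(x)$ at time $t_x$ is a stopped martingale with conditionally Gaussian increments, whose conditional variances sum to less than $\theta$. It exceeds $2\sqrt{\theta N}$ with probability at most $e^{-2N}$. The remainder of $-F(x)$ is conditionally centered Gaussian, with variance at most one. Summing over $x$, for $\beta>2\sqrt\theta$,

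$$
\mathrm P\big[F(\text{output})\le-\beta\sqrt N\big]\le2^Ne^{-2N}+\mathrm E|U_{V_M}|\;e^{-(\beta-2\sqrt\theta)^2N/2}.
$$

Suppose $M\le e^{Nf(s)}$ with $s<s_*$. By (17), $|U_{V_M}|\le e^{sN+o(N)}$. Choose $\beta$ with $s<\beta^2/2<s_*$, and then choose $\theta$ small. The bound tends to zero, so by (16) the algorithm fails with probability $1-o(1)$.

### 4.2 Sampling from a product distribution attains the bound

Choose $p<1/2$ with $h(p)>s_*$, and fix $\gamma>0$. Evaluate $F$ at $M=\lceil e^{N(f(h(p))+2\gamma)}\rceil$ independent states $x^1,\dots,x^M$, whose coordinates independently equal $-1$ with probability $p$. Let $V$ be the span of the vectors $\varphi(x^t)$, and let $x$ be a fresh sample.

We use the sampling argument of Frieze, Kannan and Vempala [22]. Let $(\mu_i,e_i)$ be the eigenpairs of $\mathrm E\varphi(x)\varphi(x)^\top$ with $\mu_i>0$. The vector

$$
\frac1{M\mu_i}\sum_t\langle e_i,\varphi(x^t)\rangle\varphi(x^t)\in V
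$$

has mean $e_i$ and mean squared error at most $1/(M\mu_i)$. Therefore

$$
\mathrm E\,\mathrm{dist}(\varphi(x),V)^2=\sum_i\mu_i\,\mathrm E\,\mathrm{dist}(e_i,V)^2\le\sum_i\min(\mu_i,1/M).\tag{18}
$$

The matrix $\mathrm E\chi(x)\chi(x)^\top$ is the $N$-th tensor power of a matrix with entropy $f(h(p))$. By a Chernoff bound, all but an exponentially small part of its trace lies in a subspace of dimension at most $e^{N(f(h(p))+\gamma)}$. Applying $A$ multiplies the squared error by at most $N^2$. The right side of (18) is thus exponentially small.

With probability $1-o(1)$, the set $U\equiv\{x:\mathrm{dist}(\varphi(x),V)\le1/N\}$ has sampling probability at least $1/2$. It then has at least $e^{Nh(p)-o(N)}$ members. The set $U$ is independent of $g$. By a union bound, $F$ differs from its conditional mean by $o(1)$ throughout $U$, with probability $1-o(1)$.

The algorithm returns the state of $U$ with the smallest conditional mean. By (16), this is an $\varepsilon$-approximate global minimum with probability $1-o(1)$. Letting $h(p)\downarrow s_*$ and $\gamma\downarrow0$ matches the lower bound.

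**Theorem 4: optimal computational cost at a proportional order.** *Let $K=\lfloor\kappa N\rfloor$ with $0<\kappa\le1/2$, and let $0<\varepsilon<1$. Define $p,j\in(0,1/2)$ by*

$$
h(p)=(1-\varepsilon)^2\log2,\qquad j(1-j)=4p(1-p)\kappa(1-\kappa).
$$

*Then*

$$
M(\varepsilon)=\lambda^{N+o(N)},\qquad\lambda\equiv e^{h(j)}.
$$

*Allowing arbitrary adaptive linear measurements does not reduce $\lambda$.*

## 5 Discussion and conclusion

Theorem 3 separates the second order from all higher fixed orders. At $K=2$, a vanishing fraction of the measurements suffices for any fixed accuracy [3–5]. From $K=3$ onward, the required fraction tends to one as the accuracy increases. The theorem covers every rule for selection, crossover and mutation. It also covers their combination with gradient descent, which was proposed as future work in [2], because a gradient consists of $N$ linear measurements.

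Theorem 4 gives the best possible $\lambda$ in a regime where the global minimum is $-\sqrt{2N\log2}$ to leading order, the value used in [2]. For example, if $\kappa=0.1$ and $(1-\varepsilon)^2=1/2$, then $\lambda\approx1.17$, whereas random search has base $\sqrt2$. As $\varepsilon\to0$, the base tends to $e^{h(\kappa)}$, the growth rate of $D$. At $\kappa=1/2$, random search has the optimal exponent. Product distributions, which describe mixtures of many parents, were found ineffective in [2] when offspring are simply ranked by cost. Here they attain the optimal exponent, because the evaluated costs are used to predict the costs of other states.

These results count evaluations, and the matching algorithms use exponential computation after their evaluations. The optimal running time is therefore a separate question. In addition, the proof of Theorem 3 gives no explicit dependence of $\varepsilon$ on $\alpha$.

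In summary, for random cost functions of any fixed order at least three, complete interpolation is asymptotically the cheapest way to find an accurate approximate global minimum. At orders proportional to $N$, the same holds on the exponential scale, and the saving available at lower accuracy is given exactly by Theorem 4.

## Supplementary Methods

### S1. Derivation of the overlap gap (5)

Let $\xi(t)=t^K$. For a nonnegative, nondecreasing and integrable function $\gamma$ on $[0,1)$, let $\Phi_\gamma$ solve

$$
\partial_t\Phi_\gamma=-\tfrac12\xi''(t)\big(\partial_z^2\Phi_\gamma+\gamma(t)(\partial_z\Phi_\gamma)^2\big),\qquad\Phi_\gamma(1,z)=|z|.
$$

With $q=R(m,m)$, the function in (P3) is [13, (1.37)–(1.41)]

$$
\tau(m)=\inf_\gamma\Big\{\frac1N\sum_i\inf_{z\in\mathbb R}\big(\Phi_\gamma(q,z)-m_iz\big)-\frac12\int_q^1t\,\xi''(t)\gamma(t)\,dt\Big\}.
$$

The Parisi formula [23] provides $\gamma_*$ such that $\Phi\equiv\Phi_{\gamma_*}$ satisfies

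$$
e_*=\Phi(0,0)-\frac12\int_0^1t\,\xi''(t)\gamma_*(t)\,dt .
$$

The function $\Phi$ is even and convex in $z$, and $\partial_z^2\Phi\le C$ on $[0,1/2]\times\mathbb R$ for a constant $C$ [6, Section 6]. The equation gives $\partial_t\Phi\le0$. Hence $\Phi(q,z)\le\Phi(0,0)+Cz^2/2$ for $q\le1/2$. Choosing $\gamma=\gamma_*$ and $z=m_i/C$ yields

$$
\tau(m)\le e_*-\frac q{2C}+\frac12\int_0^qt\,\xi''(t)\gamma_*(t)\,dt=e_*-\frac q{2C}+O(q^K).
$$

On the event in (P1), homogeneity gives $|H(m)|\le LNq^{K/2}$. Since $K\ge3$, the negative linear term dominates for small $q$. This proves (5).

### S2. Derivation of the bound (6) for a fixed projection

We show that the near-maximizers of $G$ have a small net, and that a random symmetry moves this net away from $A_P$.

Fix $m\in\bar X$ with $R(m,m)\ge q_*$, and let $O$ be a uniformly random signed permutation. Given its permutation $\pi$, the mean of $|POm|^2$ over the signs is $\sum_iP_{ii}m_{\pi(i)}^2$. This sum has mean $\ell R(m,m)\ge100bN$ and changes by at most one under a transposition. By Azuma's inequality, it is at least $50bN$, except with exponentially small probability.

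Given $\pi$, the quantity $|POm|^2$ is a quadratic form in the signs, with operator norm at most one. The Hanson–Wright inequality therefore gives $c_2=c_2(b)>0$ such that

$$
\mathrm P\big[|POm|\le5\sqrt{bN}\big]\le e^{-c_2N}.\tag{19}
$$

For $s>0$, let $U\equiv\{m\in\bar X:G(m)\ge\max G-s^2\}$. Let $H'$ be an independent copy of $H$. Since $H+sH'$ has the law of $\sqrt{1+s^2}\,H$,

$$
\mathrm E\max G-s^2+\frac sN\mathrm E\max_UH'\le\mathrm E\max(G+sH'/N)\le\mathrm E\max G+Ls^2 .
$$

Thus $\mathrm E\max_UH'\le2LsN$.

Put $r\equiv(5^K-4^K)b^{K/2}/2$. By the inequalities of Markov and Sudakov, with probability at least $3/4$ the set $U\cap\{R(m,m)\ge q_*\}$ contains an $r\sqrt N$-net, for the distance $|\phi(m)-\phi(m')|$, of size $\exp(O(L^2s^2N/r^2))$. Choose $s$ so that this size is at most $e^{c_2N/2}$.

Take $O$ independent of $g$. By (19), with conditional probability $1-o(1)$, all net points satisfy $|POm|>5\sqrt{bN}$. We have

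$$
\big(|POm|/\sqrt N\big)^K=|(PO)^{\otimes K}\phi(m)|/\sqrt N ,
$$

so the choice of $r$ then implies $OU\cap A_P=\emptyset$.

By symmetry, $OU$ has the law of $U$. Hence $\max_{A_P}G\le\max G-s^2$ with probability at least $2/3$. By (P3), the median of $\max_{A_P}G$ is at most $e_*-s^2+o(1)$. Its mean differs from its median by $O(N^{-1/2})$. This gives (6) with $c_1=s^2/2$, uniformly in $P$.

### S3. Derivation of the minimum (16)

Let $x$ and $y$ differ in $d$ coordinates, and put $d'\equiv\min(d,N-d)$. The covariance of $F(x)$ and $F(y)$ is $D^{-1}$ times the sum of the coefficients of $z,\dots,z^K$ in $(1-z)^d(1+z)^{N-d}$.

On the circle $|z|=r\equiv\kappa/(1-\kappa)$, this polynomial has modulus at most $(1+r^2)^{d'}(1+r)^{N-2d'}$. Moreover, $r\le1$ and $r^{-K}(1+r)^N=O(ND)$. Cauchy's estimate gives

$$
|\mathrm{Cov}(F(x),F(y))|=O(N^2)\,\big(1-2\kappa(1-\kappa)\big)^{d'}.
$$

Any set $U$ contains $|U|e^{-o(N)}$ states with pairwise $d'\ge\sqrt N$, chosen greedily. Their correlations are uniformly $o(1)$. Slepian's inequality and Gaussian concentration prove the first part of (16). Taking $U=X$ and using a union bound for the reverse inequality proves the second.

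### S4. Derivation of the convexity of $f$

Define $k$ on $[0,1]$ by $k(4p(1-p))=h(p)$, and put $a\equiv4\kappa(1-\kappa)\le1$. Then $f(k(v))=k(av)$. Differentiation, followed by the substitution $t=(1+e^{-2z})^{-1/2}$, gives

$$
2k'(v)=\frac{\operatorname{artanh}\sqrt{1-v}}{\sqrt{1-v}}=\int_0^1\frac{dt}{1-(1-v)t^2}=\int_{\mathbb R}\frac{dz}{(1+ve^{2z})\sqrt{1+e^{-2z}}}.
$$

With $v=e^u$, the last integrand is jointly log-concave in $(u,z)$. By Prékopa's theorem, $\log k'(e^u)$ is concave in $u$. Hence $f'(k(v))=ak'(av)/k'(v)$ is nondecreasing in $v$, and $f$ is convex.
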